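# The Monotone Independence Coupler; a short proof, one variable at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Monotone Independence Coupler theorem of Beskos and Roberts (2005). The theorem concerns a family of densities on the real line with common support and monotone likelihood ratio. It states that a shared Independence sampler step, proposing from a member of the family, preserves the marginal laws and the order of an increasing random map. We show that the step is increasing in the state and in the parameter separately, which removes the partition into cases and the chains of inequalities of the original proof. We also prove directly that Read-Once CFTP returns independent exact draws when its blocks are i.i.d., preserve the target and certify coalescence with positive probability.

**Keywords:** Independence Coupler; monotone likelihood ratio; Read-Once coupling from the past.

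**AMS Subject Classification:** Primary: 65C40, Secondary: 60E15.

## 1 Introduction

Coupling from the past (CFTP; Propp and Wilson, 1996) is easiest to run when the random updates preserve an order, because two extreme paths then control all the others. On a continuous state space the updates must also be able to merge distinct paths, which the inverse cdf coupling typically cannot do. Beskos and Roberts (2005) meet both demands with the Monotone Independence Coupler (*MIC*), and use it to simulate truncated normal distributions (*TN*s) exactly in high dimensions.

This paper simplifies the proof of their main result, the validity of the *MIC* (their Theorem 2). Their only other theorem is a form of the Read-Once CFTP (Ro-CFTP) theorem of Wilson (2000). We prove both in full, under their original numbers, and use no cited result in the proofs.

Throughout, *increasing* and *decreasing* are meant in the weak sense. A set $I\subseteq S\subseteq\mathbb R$ is an *interval of $S$* if it contains every point of $S$ lying between two of its own points. The *MIC* applies to the following kernels.

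**Definition 1** *Let $X\subseteq\mathbb R$, and let $P(x,dy)$, $x\in X$, be probability measures on $\mathbb R$ with densities $p(x,\cdot)$ w.r.t. a common reference measure. The kernel $P$ has monotone likelihood ratio if:*

*P₁) the support $S=\{y:p(x,y)>0\}$ is the same for all $x\in X$;*

*P₂) $p(x_2,y)/p(x_1,y)$ is increasing in $y\in S$ whenever $x_1\le x_2$.*

The only earlier proof of the *MIC* theorem that we know is the original one. It compares the acceptance ratios of two paths whose parameters and states both differ. For this it splits $X$ into three random sets. It treats the pairs of parameters within each set, twice through a chain of inequalities between compound ratios of densities, and then the pairs that straddle two sets. The statement about marginal laws is quoted from Breyer and Roberts (2000).

We change the state first and the parameter afterwards. With the parameter fixed, the update collapses an interval onto one of its points. With the state fixed, it chooses between two numbers by a likelihood ratio test. Both operations are increasing.

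Each half has a precedent. Corcoran and Tweedie (2002) order the states of an Independence sampler with a single target by their importance weights, so that acceptance at one state forces acceptance at all states of smaller weight; see also Liu (1996). The link between monotone likelihood ratios and monotone decisions goes back to Karlin and Rubin (1956). For the marginal laws we use the usual detailed balance argument (Hastings, 1970). Our contribution is the observation that the *MIC* theorem separates into these elementary facts.

Section 2 deals with Ro-CFTP. Section 3, which can be read on its own, presents the main argument and illustrates it on *TN*s. Section 4 notes that the argument allows more general proposals, and Section 5 concludes.

## 2 Read-Once CFTP

Let $\pi$ be a probability measure on a measurable space $E$, and let $\xi_1,\xi_2,\dots$ be i.i.d. random seeds. The $n$-th *block* is the random map $\Phi^n=\Phi(\cdot,\xi_n)$ from $E$ to itself, where $\Phi$ is jointly measurable. We assume that blocks preserve $\pi$:

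$$\Phi^n(Z)\sim\pi\quad\text{whenever } Z\sim\pi \text{ is independent of }\xi_n. \tag{1}$$

Block $n$ is *successful* on the event $D_n=\{\xi_n\in D\}$, for a fixed measurable set $D$ of seeds. We assume that

$$\Phi^n\text{ is a constant map on the event }D_n,\qquad \mathbb P(D_n)>0. \tag{2}$$

An unsuccessful block may also be constant, so coalescence need not always be detected. Almost surely there are infinitely many successful blocks, with indices $\tau_0<\tau_1<\cdots$. For $i\ge1$, the $i$-th output $W_i$ of the algorithm is the value of the constant map $\Phi^{\tau_i-1}\circ\cdots\circ\Phi^{\tau_0}$.

**Theorem 1** *Under (1) and (2), the outputs $W_1,W_2,\dots$ are independent with common law $\pi$.*

*Proof:* See the Appendix.

Wilson (2000) gives two short derivations. One starts from the correctness of ordinary CFTP, and the other from a discrete form of the principle that Poisson arrivals see time averages. Breyer and Roberts (2001), Hobert and Robert (2004) and Beskos and Roberts (2005) expand $\pi$ as a geometric mixture involving the powers of a residual kernel.

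Our proof needs none of these results. It shifts a stationary path by one block and cancels the event on which the shift changes nothing. This cancellation is the classical device for showing that a first-return map preserves measure, an idea associated with Kakutani (1943) and Kac (1947).

## 3 The Monotone Independence Coupler

Let $P$ have monotone likelihood ratio. Fix $x^*\in X$ and define the positive weights

$$w_x(z)=\frac{p(x,z)}{p(x^*,z)},\qquad x\in X,\ z\in S.$$

Given a proposed value $y\in S$ and a number $u\in[0,1]$, the Independence sampler with target $p(x,\cdot)$ and proposal density $p(x^*,\cdot)$ sends the state $z\in S$ to

$$T(x,z)=\begin{cases}y&\text{if } u\le w_x(y)/w_x(z),\\ z&\text{otherwise.}\end{cases} \tag{3}$$

The first alternative is called *acceptance* and the second *rejection*. We treat $x$ and $z$ as unrelated variables.

**Proposition 1** *If $P$ has monotone likelihood ratio then, for every $y\in S$ and $u\in[0,1]$, the map $T$ is increasing in each of its two arguments.*

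*Proof:*

Fix $x$. By P₂ the function $w_x$ is increasing or decreasing, so the states $z$ that accept form an interval of $S$. This interval contains $y$, since $u\le1$. Thus $T(x,\cdot)$ collapses an interval onto one of its own points and fixes everything else. This preserves order, because a point outside an interval lies on the same side of all its members.

Fix $z$. Cross-multiplying in P₂ shows that $w_x(y)/w_x(z)$ is increasing in $x$ if $y\ge z$, and decreasing in $x$ if $y\le z$. So as $x$ grows, $T(x,z)$ can switch only from the smaller of $y,z$ to the larger. □

The *MIC* applies (3) to every value of an increasing random map, with one shared proposal and one shared uniform variate.

**Theorem 2** *Let $P$ have monotone likelihood ratio and let $x^*\in X$. Let $x\mapsto F_x$ be an increasing random map from $X$ to $S$ with $F_x\sim P(x,\cdot)$ for every $x$. Take $Y\sim P(x^*,\cdot)$ in $S$ and $U$ uniform on $[0,1]$, independent of each other and of $F$, and set*

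$$C\circ F_x=\begin{cases}Y&\text{if } p(x,F_x)\,p(x^*,Y)\,U\le p(x,Y)\,p(x^*,F_x),\\ F_x&\text{otherwise.}\end{cases} \tag{4}$$

*Then:*

*(i) $C\circ F_x\sim P(x,\cdot)$ for every $x\in X$;*

*(ii) $C\circ F_{x_1}\le C\circ F_{x_2}$ whenever $x_1\le x_2$.*

*Proof:* See the Appendix.

These are the hypotheses and conclusions of Beskos and Roberts (2005). No continuity is assumed, the laws may have atoms, and neither $X$ nor $S$ need be an interval. The convention that the variates take values in $S$ is implicit in their proof, which divides by $p(x,F_x)\,p(x^*,Y)$. If the relations $F_x\in S$ and $F_{x_1}\le F_{x_2}$ hold only almost surely for each choice of parameters, our proof gives (ii) almost surely for each pair.

### 3.1 The picture for *TN*s

The Gibbs updates of a *TN* lead to the kernel $p(\mu,z)\propto\exp\{-(z-\mu)^2/2\}\,\mathbb I_{[\alpha,\beta]}(z)$. With the proposal taken at $\mu^*$, the weight $w_\mu(z)$ is proportional to $e^{(\mu-\mu^*)z}$. For $0<u<1$, rejection in (3) therefore occurs exactly when

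$$(\mu-\mu^*)(z-y)>-\log u .$$

In the $(\mu,z)$ plane this describes two opposite corners cut off by a hyperbola. The map $T$ equals $z<y$ in the lower left corner, $y$ between the two branches, and $z>y$ in the upper right corner. An increasing curve $\mu\mapsto(\mu,F_\mu)$ can visit these regions only in that order.

## 4 Extensions

Beskos and Roberts (2005) remark that monotonicity can fail for a proposal from outside the family. The proof of Proposition 1 shows where the choice of proposal matters: it serves only to make the accepting states an interval. Call a function on $S$ *quasi-convex* if all its sublevel sets are intervals of $S$.

**Proposition 2** *Let $P$ have monotone likelihood ratio. Let $q$ be a probability density w.r.t. the same reference measure, positive exactly on $S$, such that $p(x,\cdot)/q$ is quasi-convex on $S$ for every $x\in X$. Then Theorem 2 remains true with $Y\sim q$ and with $q$ in place of $p(x^*,\cdot)$ in (4).*

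*Proof:* See the Appendix.

**Example:** For the kernel of Subsection 3.1, let $q$ be a normal density with any mean and with variance $0<\sigma^2\le1$, truncated to $[\alpha,\beta]$. Then $\log\{p(\mu,z)/q(z)\}$ has second derivative $\sigma^{-2}-1\ge0$ in $z$, so Proposition 2 applies.

## 5 Conclusions

For a kernel with monotone likelihood ratio, the *MIC* preserves order because the deterministic update (3) is increasing in each argument. Once the state and the parameter are varied separately, there is no need to partition the parameter set or to compare acceptance ratios along the random map. The same reasoning covers every proposal that has the common support and gives quasi-convex weights.

## APPENDIX

**Proof of Theorem 1:**

Take $Z_0\sim\pi$ independent of the seeds and put $Z_n=\Phi^n(Z_{n-1})$. Then $W_i=Z_{\tau_i-1}$ for $i\ge1$. Let $V$ be the sequence of the states $Z_{n-1}$, listed over the successful indices $n\ge1$. Let $V'$ be the same list over the successful indices $n\ge2$.

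By (1), $(Z_1,\xi_2,\xi_3,\dots)$ has the same law as $(Z_0,\xi_1,\xi_2,\dots)$, so $V'$ has the same law as $V$. The two lists coincide on $D_1^c$. Subtracting the contribution of that event shows that they also have the same law given $D_1$, that is,

$$(Z_0,W_1,W_2,\dots)\ \overset{d}{=}\ (W_1,W_2,W_3,\dots)\qquad\text{given }D_1. \tag{5}$$

Given $D_1$, the variable $Z_0$ has law $\pi$ and is independent of the $W_i$, which depend only on the seeds. So (5) says that, given $D_1$, the first output has law $\pi$ and is independent of the later ones, and that deleting it leaves the law of the sequence unchanged. By induction the $W_i$ are i.i.d. with law $\pi$ given $D_1$.

Finally, on $D_1$ the sequence $(W_2,W_3,\dots)$ is the output of the algorithm run on the seeds $\xi_2,\xi_3,\dots$. That output is independent of $D_1$ and has the unconditional law of $(W_1,W_2,\dots)$. This law is therefore that of i.i.d. draws from $\pi$. □

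**Proof of Theorem 2:**

Use (3) with $y=Y$ and $u=U$, so that $C\circ F_x=T(x,F_x)$.

(i) Let $\nu$ be the law of $Y$ and $A$ the event of acceptance. Since $F_x$ has density $w_x$ w.r.t. $\nu$, integrating out $U$ gives

$$\mathbb P(F_x\in dz,\ Y\in dy,\ A)=\min\{w_x(z),w_x(y)\}\,\nu(dz)\,\nu(dy).$$

This is symmetric in $z$ and $y$, so $Y$ and $F_x$ have the same law on $A$. Replacing $F_x$ by $Y$ on $A$ therefore leaves its law unchanged.

(ii) If $x_1\le x_2$ then $F_{x_1}\le F_{x_2}$, and Proposition 1 gives

$$T(x_1,F_{x_1})\le T(x_1,F_{x_2})\le T(x_2,F_{x_2}).\qquad\square$$

**Proof of Proposition 2:**

Put $w_x=p(x,\cdot)/q$ in (3). The accepting states form a sublevel set of $w_x$ (all of $S$ if $u=0$), hence an interval of $S$. The ratio $w_x(y)/w_x(z)$ is still $p(x,y)/p(x,z)$ times a positive factor free of $x$. The proofs of Proposition 1 and Theorem 2 now apply without further change. □
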